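# Planning from Trajectories with Bounded Memory: a Gap-Dependent Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an MDP with $K$ actions, $B$ successors per action and horizon $H$, MDP-GapE (Jonsson et al., 2020) finds a near-optimal first action from a number of trajectories whose leading term is $T=\sum_a (BK)^{H-1}\tilde\Delta_a^{-2}\log(1/\delta)$. We show that the room for improving this term is determined by the planner's memory. Every planner that keeps $M$ bits between trajectories needs $\Omega(T/\min\{M,B^{H-1}\})$ trajectories, with a universal constant. For small $\delta$, a new planner attains this trade-off up to polynomial factors and a logarithmic factor per level. When all gaps below the root are large and those at the root are small, we determine the trade-off up to polynomial factors, even for constant $\delta$. In that case, recommending one action at the optimal rate takes about as much memory as storing a whole policy.

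## 1 Introduction

A Monte-Carlo planner uses a simulator of a Markov Decision Process (MDP) to choose an action in a given state. A planner that can restart the simulator anywhere needs little memory: Sparse Sampling [2] runs depth first, at a cost that need not depend on the number $B$ of successor states. Monte-Carlo Tree Search (MCTS) algorithms instead sample *trajectories* from the initial state. They cannot choose which state to revisit, so they store statistics in a search tree.

Jonsson et al. [1] analysed one such algorithm, MDP-GapE. With probability $1-\delta$, it recommends an $\epsilon$-optimal action after

$$O\Big(\sum_a\frac{(BK)^{H-1}}{\tilde\Delta_a^2}\Big[\log\frac1\delta+BH\log(BK)\Big]\Big)\tag{1}$$

trajectories, where $\tilde\Delta_a$ is the gap of the first action $a$, defined in Section 2. They give no lower bound. They also leave unclear how much can be gained from gaps deeper in the tree.

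We study both questions as a function of memory. The factor $B^{H-1}$ in front of $\log(1/\delta)$ can be removed, but only in proportion to the number of bits stored. This remains true when all deeper gaps are large.

**Related work.** The bound (1) improves on that of BRUE [4]. The classical lower bound for planning hides one rewarding action sequence [2], and explains only the factor $K^H$. Later instance-dependent results concern the identification of a whole policy [5, 6, 7, 8] and do not restrict memory.

Without such a restriction, no lower bound can match the leading term of (1). Uniform exploration with importance sampling [3] and a union bound over policies already separates $B^{H-1}$ from $\log(1/\delta)$.

Trade-offs between memory and samples are known in statistics [9, 10, 11], and trade-offs between memory and adaptivity are known for bandits [15]. The closest result is that of Diakonikolas et al. [12]. Using the random-sign alternatives of Paninski [13], they show that testing uniformity on $N$ points to accuracy $\theta$ with $M$ bits takes $\Omega(N/(M\theta^2))$ samples. This is essentially our Proposition 1 with one arm and constant $\delta$, and we borrow their step-by-step accounting of information. The factors $K^{H-1}$ and $\log(1/\delta)$ need a new argument, because the same $M$ bits could serve many hypotheses at once.

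Our second lower bound is a streaming relative of distributed correlation testing [14]. Our planner uses multilevel Monte-Carlo [17], the sequence form [20] and multi-pass elimination [16].

*Table 1: Number of trajectories divided by $\sum_a\tilde\Delta_a^{-2}$, omitting polynomial factors. Here $N=B^{H-1}$, $M\le N$ and $\Lambda=O(\log K\log^2B)$. The last row assumes small root gaps.*

| Result | Memory | Trajectories | MDPs |
|---|---|---|---|
| MDP-GapE [1] | search tree | $\le (BK)^{H-1}(B+\log\frac1\delta)$ | all |
| Theorem 1 | $M$ | $\ge (BK)^{H-1}\frac1M\log\frac1\delta$ | one fixed MDP |
| Theorem 2 | $M$ | $\le(\Lambda BK)^{H-1}(1+\frac1M\log\frac1\delta)$ | all |
| Theorems 3 and 4 | $M$ | $\asymp\frac NM\log\frac1\delta$ | deeper gaps $\ge 1/2$ |

**Contributions.** Theorem 1 is, to our knowledge, the first lower bound with the form of the leading term of (1). It holds for all $B,K,H$ and loses no logarithmic factor. Theorem 2 gives a planner for each memory size, including one with polynomial memory that matches (1) up to logarithmic factors per level. Theorems 3 and 4 determine what large deeper gaps are worth at each memory size.

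## 2 Learning Framework and Notation

We use the episodic setting of [1] with $\gamma=1$, rewards in $[0,1]$, and $B,K,H\ge2$. The successors of each state-action pair are indexed by $[B]$, and the simulator reports the index. An episode thus produces an index sequence in $[B]^{H-1}$, which we call its *context*. There are $N=B^{H-1}$ contexts.

The *root gaps* are $\Delta_a=V^\star(s_1)-Q^\star(s_1,a)$. With $a^\star$ an optimal first action, let

$$\Delta=\min_{a\ne a^\star}\Delta_a,\qquad \tilde\Delta_a=\max\{\Delta_a,\Delta,\epsilon\},\qquad G=\sum_a\tilde\Delta_a^{-2}.$$

An MDP is *separated* if, in every state at steps $2,\dots,H$, one action has an optimal Q-value larger by at least $1/2$ than that of every other action.

**Planning with $M$ bits.** Between episodes, an $M$-bit planner is in one of at most $2^M$ memory states. During an episode, its actions may depend on that state, on the current trajectory and on fresh randomness. Afterwards it either chooses a new memory state or stops and recommends an action. Computation and temporary workspace are free, and the update rule may depend on $B,K,H,\epsilon,\delta$.

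We write $\tau$ for the number of episodes, so the number of simulator calls is $H\tau$. The planner is *$(\epsilon,\delta)$-correct* if, on every MDP, it recommends an action with $\Delta_a>\epsilon$ with probability at most $\delta$.

**Conventions.** Throughout, $\delta\le1/10$ and $M\ge1$. The letters $c,C$ denote positive universal constants that may change from line to line. For upper bounds we take $\epsilon\in(0,1]$, and $\tilde O$ hides a fixed power of $H\log(BK/\epsilon)+\log\log(1/\delta)$.

## 3 The MDP-Sweep Algorithm

MDP-Sweep takes an integer $S\in[N]$, the number of nodes that it may follow at once. We first describe how it estimates $Q^\star(s_1,a_1)$ for a fixed $a_1$.

**Weighted values.** A *node* is a prefix $x$ of a word $(i_1,a_2,i_2,\dots,i_{H-1},a_H)$ of indices and actions. Let $p(x)$ be the product of the transition probabilities along $x$.

At the end of each episode, declare a *success* with probability equal to the total reward divided by $H$. For a leaf $x$, let $W(x)$ be the probability that an episode playing the actions of $x$ shows the indices of $x$ and is a success. Extend $W$ to inner nodes by summing over the next index or maximizing over the next action. Then

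$$0\le W(x)\le p(x),\qquad Q^\star(s_1,a_1)=H\,W(\varnothing).$$

**Depth-first estimates.** For a real budget $n>0$, define $\hat W(x,n)$ recursively. All recursive calls use fresh episodes.

- *Leaf.* Play the actions of $x$ for a Poisson$(n)$ number of episodes. Return the number of successes with the indices of $x$, divided by $n$.
- *Maximum node.* Let $r$ be the least odd integer that is at least $\log_2(8K)$. For each action $a$, take the median of $r$ calls to $\hat W(xa,n/(Kr))$. Return the largest median.
- *Sum node.* Add children of probability zero until their number is a power of two, say $2^J$. Put $n_j=2^{-j}n/(2J+1)$. With independent uniform children $I_{j,l}$, return

$$\sum_i\hat W(xi,n_J)+\sum_{j=0}^{J-1}2^{J-j}\sum_{l=1}^{2^j}\big[\hat W(xI_{j,l},n_j)-\hat W(xI_{j,l},n_{j+1})\big].$$

The schedule of action sequences and Poisson means does not depend on any index. Calls at nodes that differ only in their indices can therefore share episodes. They count disjoint events, so their outputs are independent by Poisson thinning.

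**The cut.** Let $d=\lfloor\log_BS\rfloor$ and $B_1=\lfloor S/B^d\rfloor$. If $d=H-1$, the *cut nodes* are the leaves. Otherwise, split the sum over $i_{d+1}$ into an outer sum over $B_1$ groups and an inner sum over at most $\lceil B/B_1\rceil$ indices. Pad the groups to a common size, and take them as the cut nodes. Each of the $K^d$ action prefixes has $B^dB_1\in[S/2,S]$ cut nodes.

**Tracking the cut nodes.** Lemma 2 in Appendix B provides a known constant $A$ such that $\mathbb E(\hat W(x,n)-W(x))^2\le Ap(x)/n$ at every cut node. Given an accuracy $\eta\in(0,1]$ and a risk $\delta'$, set

$$L=S\log(13K^2)+\log\frac1{\delta'},\qquad \beta=\frac\eta L,\qquad u_t=\frac\eta S+\frac{\beta t}2,\qquad n_t=\frac{100A}{u_t(\eta+u_t)}.$$

For each cut node, start from $Y_{t_0}(x)=0$, where $t_0=\lceil2/\beta\rceil$. For $t=t_0,\dots,1$, update

$$Y_{t-1}(x)=Y_t(x)+\beta\,\operatorname{sign}\big(\hat W(x,n_t)-Y_t(x)\big).$$

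Process the action prefixes in lexicographic order, and all cut nodes of one prefix simultaneously. Estimate $W(\varnothing)$ by applying the sums and maxima above the cut to the values $Y_0(x)$.

**Elimination at the root.** Let $\epsilon_j=H2^{-j}$ and start with $v=0$. In round $j$, scan all first actions. Estimate the Q-value of each to accuracies $\epsilon_1,\dots,\epsilon_j$ in turn. Discard the action for this round as soon as an estimate plus its accuracy is below $v$.

The *leader* is the survivor with the largest final estimate. Recommend it if it is the only survivor or if $\epsilon_j\le\epsilon/2$. Otherwise set $v$ to its estimate minus $\epsilon_j$ and continue. If no action survives, recommend an arbitrary one.

## 4 Analysis of the Trade-off

### 4.1 General MDPs

Our main result is proved in Appendix A.

**Theorem 1.** *Fix $\epsilon\ge0$ and any root gaps with $0<\tilde\Delta_a\le1/48$ for all $a$. There is an MDP with these root gaps on which every $(\epsilon,\delta)$-correct $M$-bit planner with $\mathbb P(\tau\le n)\ge9/10$ satisfies*

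$$n\ \ge\ \frac{c}{\min\{M,B^{H-1}\}}\sum_a\frac{(BK)^{H-1}}{\tilde\Delta_a^2}\log\frac1\delta .$$

By Markov's inequality, the same bound holds for $\mathbb E\tau$ with a smaller constant.

In the hard MDP, all final rewards are fair coins. The planner must rule out that some action sequence has rewards biased by $\pm\theta$, with a sign that depends on the context.

The proof manufactures such signs *from the fair coins themselves*, so that each single coin looks biased once the signs are given. Only the dependence between coins distinguishes this from a true bias, and a planner with $M$ bits notices about a fraction $M/N$ of that dependence. The construction lasts for about $N/\theta^2$ episodes. We extend it by making the signs independent of the memory at the end of each such period. This last step is inspired by converses based on reverse hypercontractivity [18].

The corresponding upper bound is proved in Appendix B.

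**Theorem 2.** *Let $\Lambda=C\log K\log^2B$. For every $S\in[N]$, MDP-Sweep uses $\tilde O(S)$ bits. On every MDP, with probability at least $1-\delta$, it recommends an $\epsilon$-optimal action and*

$$\tau=\tilde O\Big(\Lambda^{H-1-\lfloor\log_BS\rfloor}\sum_a\frac{(BK)^{H-1}}{\tilde\Delta_a^2}\Big[1+\frac{\log(1/\delta)}S\Big]\Big).$$

For fixed $H$, the two theorems agree up to polylogarithmic factors whenever $\log(1/\delta)\ge S$. For $S=1$ they agree in this sense for all $\delta$.

### 4.2 Large Gaps Below the Root

The hard MDP of Theorem 1 has many tied actions. Large deeper gaps remove the factor $K^{H-1}$, but the dependence on memory remains. The proofs are in Appendices C and D.

**Theorem 3.** *Let $M\le N$, and fix root gaps with $0<\tilde\Delta_a\le c/N$ for all $a$. Suppose that an $M$-bit planner is $(\epsilon,\delta)$-correct on separated MDPs, and that $\mathbb P(\tau\le n)\ge9/10$ on every separated MDP with these root gaps. Then*

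$$n\ \ge\ \frac{c\,B^{H-1}}{M\log^3(2N)}\;G\log\frac1\delta .$$

**Theorem 4.** *For every $S\in[N]$ there is a planner with $\tilde O(S)$ bits that, on every separated MDP and with probability at least $1-\delta$, recommends an $\epsilon$-optimal action after*

$$\tau=\tilde O\Big(\Big[\frac{B^{H-1}}S\,G+(BK)^{CH}\sum_a\tilde\Delta_a^{-1}\Big]\log\frac1\delta\Big)$$

*episodes.*

**Scaling in the memory.** When the root gaps are small, the first term in Theorem 4 dominates. The two bounds then match up to $\tilde O(1)$ for all $B,K,H$ and $\delta$. In particular, the bandit rate $\tilde O(G\log(1/\delta))$ requires $B^{H-1}/\tilde O(1)$ bits. Up to the same factors, this is the description length of a policy, although the output is a single action.

## 5 Conclusion

The leading term in the bound for MDP-GapE is a lower bound on the product of memory and trajectories. An exponential improvement of that term requires exponential memory, and no amount of memory improves it by more than $O(B^{H-1})$.

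Two points are not settled here. For general MDPs, our bounds differ by a factor $\Lambda$ for each level below the cut, which matters when $B,K$ are small and $H$ is large. We also do not determine the $\delta$-independent term when the memory is large.

## Appendix A. Proof of Theorem 1

We use the Donsker–Varadhan inequality $\mathbb E_Rf\le \mathrm{KL}(R\|Q)+\log\mathbb E_Qe^f$ and two of its consequences. First, if $\mathbb E_Qe^{\langle u,Y\rangle}\le e^{v\|u\|^2/2}$ for all $u$, then

$$\|\mathbb E_RY\|^2\le2v\,\mathrm{KL}(R\|Q).\tag{2}$$

Second, taking $f=\log(q/p)$ gives, for any three laws,

$$\mathrm{KL}(r\|p)\le2\,\mathrm{KL}(r\|q)+\chi^2(q\|p).\tag{3}$$

We write $P^X$ for the law of $X$ under $P$.

### A.1 A bound for machines with few states

Consider a deterministic machine with at most $e^\mu$ states and a fixed initial state. At time $t$ it:

- receives a uniform context $\omega_t\in[N]$;
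- chooses an arm $A_t=A_t(Z_{t-1},\omega_t)\in\{0,\dots,k\}$;
- observes a sign $\xi_t\in\{\pm1\}$;
- moves to a state $Z_t=F_t(Z_{t-1},\omega_t,\xi_t)$.

Under $P_0$ the signs are fair. For $b\in[k]$ and $s\in\{\pm1\}^N$, under $P_{b,s}$ the sign $\xi_t$ has conditional mean $\theta s(\omega_t)\mathbf 1\{A_t=b\}$. Under $P_b$, the vector $s$ is first drawn uniformly and then kept fixed.

**Proposition 1.** *For $0<\theta\le1/8$ and every $n$,*

$$\sum_{b=1}^k\mathrm{KL}\big(P_0^{Z_n}\,\big\|\,P_b^{Z_n}\big)\le274\,\theta^2n\min\{\mu/N,1\}.$$

*Proof.* Each observation concerns at most one arm $b$. Convexity and the chain rule therefore bound the sum by $\frac n2\log\frac1{1-\theta^2}\le n\theta^2$. It remains to prove the bound with $\mu/N$.

Put $\alpha=2\theta$ and $\ell=\lceil N/(128\theta^2)\rceil$. Steps 1–4 concern one period of $r\le\ell$ observations, started from an arbitrary fixed state.

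**Step 1: manufacturing signs from fair data.** Draw uniform contexts $\omega_t$, fair signs $\zeta_{t,b}$ for $0\le b\le k$, and signs $\nu_t$ with means $\beta_t\in[0,1]$ chosen below, all independently. Call these variables the data $D$. Feed the machine $\xi_t=\nu_t\zeta_{t,A_t}$, so that its run has law $P_0$.

For each pair $(\omega,b)\in[N]\times[k]$, define a stopped random walk by $m_0(\omega,b)=0$ and

$$m_t(\omega,b)=m_{t-1}(\omega,b)+\alpha\zeta_{t,b}\,\mathbf 1\{\omega_t=\omega,\ |m_{t-1}(\omega,b)|<1/4\}.$$

Given the contexts, these are independent centred martingales with values in $[-1/2,1/2]$. Given $D$, draw independent signs $\sigma_b(\omega)$ with means $m_r(\omega,b)$. Let $\mathbb Q$ be the resulting law of $(\sigma,D)$.

Relative to a uniform $\sigma$ independent of $D$, the density of $\mathbb Q$ is

$$\prod_{\omega,b}\big(1+\sigma_b(\omega)m_r(\omega,b)\big)=\prod_{t\le r}\prod_b\big(1+\alpha\zeta_{t,b}\,\sigma_b(\omega_t)\,h_{t-1}(\omega_t,b)\big),\tag{4}$$

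where

$$h_t(\omega,b)=\frac{\mathbf 1\{|m_t(\omega,b)|<1/4\}}{1+\sigma_b(\omega)m_t(\omega,b)}\in[0,4/3].$$

Thus, under $\mathbb Q$, the array $\sigma$ is uniform and independent of the contexts. Given $\sigma$ and the contexts, the walks remain independent.

Let $g(j)$ be the probability that a fair walk with step $\alpha$ stays in $(-1/4,1/4)$ for $j$ steps. Let $n_t(\omega)$ count the occurrences of $\omega$ up to time $t$. By (4) and the martingale property,

$$\mathbb E_{\mathbb Q}[h_t(\omega,b)\mid\sigma,\text{contexts}]=g(n_t(\omega)).$$

The function $g$ is non-increasing, and Kolmogorov's inequality gives $g(j)\ge1-16\alpha^2j$. Hence $\bar g_t:=\mathbb E\,g(n_t(\omega))\ge1/2$ for $t<\ell$. Choose $\beta_t=1/(2\bar g_{t-1})$ and put $Y_t=h_t-\bar g_t$.

The marginal density of $(\sigma_b,D)$ consists of the factors of (4) with index $b$. So, under $\mathbb Q$ and given $\sigma_b$ and the data before time $t$, the context $\omega_t$ is uniform. Given also $\omega_t$, the mean of $\xi_t$ is

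$$\mathbf 1\{A_t=b\}\,\sigma_b(\omega_t)\big(\theta+\alpha\beta_tY_{t-1}(\omega_t,b)\big).\tag{5}$$

Apart from the term in $Y$, this is its mean under $P_{b,\sigma_b}$.

**Step 2: the error term is sub-Gaussian.** Fix $\sigma$, a time $t$, and one arm $b(\omega)\in[k]$ for each context. We claim that for all $u\in\mathbb R^N$,

$$\mathbb E_{\mathbb Q}\Big[\exp\sum_\omega u_\omega Y_t(\omega,b(\omega))\,\Big|\,\sigma\Big]\le e^{\|u\|^2/2}.\tag{6}$$

Write $Y_t=(h_t-g(n_t))+(g(n_t)-\bar g_t)$. Given the contexts, the first terms are independent and centred, with ranges of length at most $4/3$. By Hoeffding's lemma they contribute at most $e^{\|u\|^2/4}$.

For the second terms we use negative association of multinomial counts [19]. It states that $\mathbb E\prod_\omega f_\omega(n_t(\omega))\le\prod_\omega\mathbb Ef_\omega(n_t(\omega))$ for nonnegative functions $f_\omega$ that are all monotone in the same direction. With Hoeffding's lemma, this gives the bound $e^{\|u\|^2/8}$ when all $u_\omega$ have the same sign. For general $u$, Cauchy–Schwarz applied to its positive and negative parts gives $e^{\|u\|^2/4}$. This proves (6).

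**Step 3: a small memory sees little of the error term.** Let $\mathbb R$ be any law of $(\sigma,D)$ with the same two marginals as $\mathbb Q$, and put $\kappa=\mathrm{KL}(\mathbb R\|\mathbb Q)$. We show that

$$\sum_b\mathrm{KL}\big(\mathbb R^{\sigma_b,Z_r}\,\big\|\,P_b^{s,Z_r}\big)\le2\kappa+\frac{9\theta^2r}N(\kappa+\mu).\tag{7}$$

Fix $b$ and write $X_t=(\omega_t,\xi_t)$. Let $\rho_t$ and $q_t$ be the laws of $X_t$ given $\sigma_b$ and the earlier data, under $\mathbb R$ and $\mathbb Q$ respectively. Let $\bar\rho_t$ and $\bar q_t$ be their conditional averages, both under $\mathbb R$, given $(\sigma_b,Z_{t-1})$. Let $p_t$ be the law of $X_t$ under $P_{b,\sigma_b}$ given $Z_{t-1}$.

The state $Z_t$ is a function of $(Z_{t-1},X_t)$. Applying data processing and the chain rule at each time, the $b$-th term of (7) is at most $\sum_t\mathbb E_{\mathbb R}\mathrm{KL}(\bar\rho_t\|p_t)$. By (3) and convexity, this is at most

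$$2\sum_t\mathbb E_{\mathbb R}\mathrm{KL}(\rho_t\|q_t)+\sum_t\mathbb E_{\mathbb R}\chi^2(\bar q_t\|p_t).$$

The first sum is at most $\mathrm{KL}(\mathbb R^{\sigma_b,D}\|\mathbb Q^{\sigma_b,D})$. These divergences add up over $b$ to at most $\kappa$, because the laws of $D$ agree and the $\sigma_b$ are independent given $D$ under $\mathbb Q$.

For the second sum, (5) gives

$$\chi^2(\bar q_t\|p_t)\le\frac{\alpha^2}{N(1-\theta^2)}\sum_\omega\mathbf 1\{A_t(Z_{t-1},\omega)=b\}\ \mathbb E_{\mathbb R}[Y_{t-1}(\omega,b)\mid\sigma_b,Z_{t-1}]^2 .$$

By Jensen's inequality, conditioning on all of $\sigma$ can only increase the expectation of the right side. Do this and sum over $b$. Once $Z_{t-1}=z$ is fixed, each context appears with at most one arm. By (6) and (2), the resulting sum of squares is at most

$$2\,\mathrm{KL}\big(\mathbb R(\cdot\mid\sigma,Z_{t-1}=z)\,\big\|\,\mathbb Q(\cdot\mid\sigma)\big).$$

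Since $Z_{t-1}$ is a function of $D$, the mean of this divergence is $\kappa$ plus the conditional entropy of $Z_{t-1}$ given $\sigma$. It is therefore at most $\kappa+\mu$. As $2\alpha^2/(1-\theta^2)\le9\theta^2$, we obtain (7).

**Step 4: making the signs independent of the final state.** Enumerate the pairs $(\omega,b)$ by $i$, and write $m^i$ for the final value of the $i$-th walk. Put

$$d_i=\mathbb E[m^i\mid Z_r,m^1,\dots,m^{i-1}].$$

Define $\mathbb R$ by drawing the signs independently given $D$, with means $m^i-d_i\in[-1,1]$.

The first $i-1$ signs depend only on $(Z_r,m^1,\dots,m^{i-1})$ and on independent randomness. Given these variables, the $i$-th sign has mean zero. Hence, under $\mathbb R$, the array $\sigma$ is uniform and independent of $Z_r$.

The walks are independent and centred given the contexts, so $\mathbb E[m^i\mid m^1,\dots,m^{i-1}]=0$. Apply (2) with $v=1/4$, and then the chain rule for mutual information:

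$$\sum_i\mathbb Ed_i^2\le\tfrac12\sum_iI(m^i;Z_r\mid m^1,\dots,m^{i-1})\le\mu/2.$$

Bounding KL by $\chi^2$ gives $\kappa\le\sum_i\mathbb E[d_i^2/(1-(m^i)^2)]\le\mu$. For $r=\ell$, inequality (7) now reads

$$\sum_b\mathbb E_s\,\mathrm{KL}\big(P_0^{Z_\ell}\,\big\|\,P_{b,s}^{Z_\ell}\big)\le2\mu+\frac{18\theta^2\ell\mu}N\le\frac{274\theta^2\ell\mu}N.\tag{8}$$

**Step 5: joining the periods.** Write $n=j\ell+r$ with $r<\ell$. Inequality (8) holds from every starting state, and the law of that state under $P_0$ depends on neither $b$ nor $s$. The chain rule thus gives

$$\sum_b\mathbb E_s\,\mathrm{KL}\big(P_0^{Z_{j\ell}}\,\big\|\,P_{b,s}^{Z_{j\ell}}\big)\le\frac{274\theta^2j\ell\mu}N.$$

Now draw $Z_{j\ell}$ from $P_0$, and generate the last $r$ steps together with $\sigma$ from $\mathbb Q$. Then $\sigma_b$ is uniform and independent of $Z_{j\ell}$, and $Z_n$ has law $P_0^{Z_n}$.

Compare the triple $(\sigma_b,Z_{j\ell},Z_n)$ with $(s,Z_{j\ell},Z_n)$ under $P_b$. By the chain rule and (7) with $\kappa=0$, the last period adds at most $9\theta^2r\mu/N$ to the sum of divergences. Keeping only $Z_n$ completes the proof. ∎

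### A.2 From planners to machines

Fix a first action $a$. Call an episode that starts with $a$ an *$a$-episode*, and let $\tau_a$ be the number of these.

Let $Z_t$ be the memory state at the start of the $(t+1)$-st $a$-episode. If there is no such episode, set $Z_t=\top$ when the planner stops with a recommendation other than $a$, and $Z_t=\bot$ otherwise. This defines a randomized, time-homogeneous machine that reads $a$-episodes. Its random seeds include the intervening episodes. It has at most $2^M+2\le e^{2M}$ states.

**Lemma 1.** *Suppose that $\mathbb P(\tau\le n)\ge9/10$ on a possibly random MDP. There are integers $n_a$ with $\sum_an_a\le8n$ such that, for all actions $a$ but at most one, the machine for $a$ satisfies $\mathbb P(Z_{n_a}=\top)\ge1/4$. If $n_a\ge\Phi/\tilde\Delta_a^2$ for all these actions, then $n\ge\Phi G/16$.*

*Proof.* Take $n_a=\lfloor8\,\mathbb E[\tau_a\mathbf 1\{\tau\le n\}]\rfloor$. Markov's inequality gives $\mathbb P(\tau\le n,\ \tau_a>n_a)\le1/8$. All actions but at most one are recommended with probability at most $1/2$. For these,

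$$\mathbb P(Z_{n_a}=\top)\ge\tfrac9{10}-\tfrac18-\tfrac12\ge\tfrac14.$$

The two largest terms of $G$ are equal, so omitting one action leaves at least $G/2$. ∎

### A.3 Detailed proof of Theorem 1

Take the complete tree with uniform transitions. The first action $a$ gives reward $1-\Delta_a$. Rewards at steps $2,\dots,H-1$ are zero, and all rewards at step $H$ are Bernoulli$(1/2)$. The context is uniform whatever the actions, so it can be drawn before the episode starts.

Fix a non-exceptional action $a$ from Lemma 1, and let $\theta=6\tilde\Delta_a\le1/8$. Group the last actions into $\lfloor K/2\rfloor$ pairs, and label the members of each pair $+1$ and $-1$. An *arm* is a sequence $(a_2,\dots,a_{H-1})$ together with a pair. There are $k\ge K^{H-1}/3$ arms. An unpaired last action counts as arm $0$, with label $+1$.

Write the last reward of an $a$-episode as $(1+y\xi)/2$, where $y$ is the label of the last action. Once its seeds are fixed, the machine for $a$ has the form of Section A.1. By convexity, Proposition 1 remains valid after averaging over seeds.

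The law $P_{b,s}$ corresponds to an MDP in which $Q^\star(s_1,a)$ is larger by $\theta/2$: follow arm $b$ and finish with $y=s(\omega)$. Since $\theta/2=3\tilde\Delta_a>\Delta_a+\epsilon$, only $a$ is $\epsilon$-optimal there. Correctness gives $P_b(Z_{n_a}=\top)\le\delta$ for every $b$. Writing $\mathrm{kl}$ for the binary divergence, we obtain

$$k\,\mathrm{kl}(1/4,\delta)\le274\,\theta^2n_a\min\{2M/N,1\}.$$

For $\delta\le1/10$ we have $\mathrm{kl}(1/4,\delta)\ge c\log(1/\delta)$. Lemma 1 finishes the proof. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *The number of episodes used by $\hat W(x,n)$ is Poisson with mean at most $n$, and $\mathbb E(\hat W(x,n)-W(x))^2\le A_x\,p(x)/n$. Here $A_x=1$ at leaves. The constant is multiplied by $20Kr$ at a maximum node and by $12(J+1)^22^J$ at a sum node.*

*Proof.* The claim on episodes follows by adding the budgets. At a leaf, $n\hat W$ is Poisson with mean $nW(x)\le np(x)$. For the induction, let $A'$ be the constant of the children.

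At a maximum node, each call has mean squared error at most $v^2=A'Krp(x)/n$. By Chebyshev's inequality, a median errs by more than $tv$ with probability at most $2^r(t^{-2})^{r/2}$. The mean squared error of the maximum is therefore at most

$$v^2\Big(16+\int_4^\infty2tK(2/t)^r\,dt\Big)\le20v^2.$$

At a sum node, put $w=2^JA'p(x)/n_0$. The expectation telescopes to $\sum_i\mathbb E\hat W(xi,n_0)$. Since $\sum_ip(xi)=p(x)$, Cauchy–Schwarz bounds the squared bias by $w$.

The first sum in the estimator has variance at most $w$. The $j$-th correction has variance at most

$$2^{2J-j}\cdot2^{-J}\sum_i2A'p(xi)\Big(\frac1{n_j}+\frac1{n_{j+1}}\Big)=6w.$$

These terms are independent, so the mean squared error is at most $(6J+2)w$. Finally, $(6J+2)(2J+1)\le12(J+1)^2$. ∎

Multiplying the factors below the cut shows that, for a large enough constant in $\Lambda$, the constant $A$ of the cut nodes satisfies

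$$K^dA\le2\Lambda^{H-1-d}(BK)^{H-1}/S.\tag{9}$$

**Lemma 3.** *Let $\bar n=200K^dAL\log(1+S)/\eta^2$. With probability at least $1-2\delta'$, the tracking procedure uses at most $3\bar n$ episodes and estimates $W(\varnothing)$ within $3\eta$.*

*Proof.* The number of episodes is Poisson with mean at most

$$K^d\sum_tn_t\le100K^dA\cdot\frac2\beta\int_{\eta/S}^\infty\frac{du}{u(\eta+u)}=\bar n.$$

It exceeds $3\bar n$ with probability at most $e^{-\bar n}\le\delta'$.

Fix a cut node and omit it from the notation. Call step $t$ *bad* if its estimate errs by more than $\eta p+u_t$. Since $(\eta p+u_t)^2\ge p\,u_t(\eta+u_t)$, each step is bad with probability at most $1/100$, independently of earlier steps. Put

$$E_t=\big(|Y_t-W|-\eta p-u_t\big)/\beta .$$

Then $E_{t_0}\le0$, because $u_{t_0}\ge1$. A bad step gives $E_{t-1}\le E_t+3/2$. A good step moves towards $W$ whenever $E_t>0$, so it gives $E_{t-1}\le\max\{E_t-1/2,\ 3/2\}$. Consequently

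$$\mathbb Ee^{E_{t-1}}\le e^{3/2}+\big(e^{-1/2}+e^{3/2}/100\big)\,\mathbb Ee^{E_t},$$

and induction yields $\mathbb Ee^{E_0}\le13$.

The formula above the cut is a maximum over at most $K^{2S}$ policies. Each policy sums the values of at most $S$ cut nodes, whose probabilities $p(x)$ add up to one. The error of that sum is at most $2\eta+\beta\sum_xE_0(x)$.

The variables $E_0(x)$ are independent. The probability that $\sum_xE_0(x)>L$ for some policy is therefore at most $K^{2S}13^Se^{-L}=\delta'$. Since $\beta L=\eta$, the claim follows. ∎

**Correctness and sample complexity.** There are at most $j_0=\lceil\log_2(2H/\epsilon)\rceil$ rounds. For accuracy $\epsilon_i$, use Lemma 3 with $\eta=\epsilon_i/(3H)$ and $\delta'=\delta/(2Kj_0^2)$. Abort any estimate that would exceed $3\bar n$ episodes. With probability at least $1-\delta$, all estimates finish and are accurate.

On this event, $V^\star(s_1)-4\epsilon_j\le v\le V^\star(s_1)$ throughout round $j$, and an optimal action always survives. The recommendation is therefore $\epsilon$-optimal.

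An action with $\Delta_a>6\epsilon_i$ is discarded at accuracy $\epsilon_i$ at the latest. In particular, the algorithm stops once $6\epsilon_j<\Delta$. Thus action $a$ is never estimated to an accuracy finer than $\tilde\Delta_a/12$. Summing the geometric costs in each round and using (9) gives the stated bound on $\tau$.

**Memory.** By induction, $n\hat W(x,n)$ is an integer of absolute value at most $(BK)^{CH}$ times the number of episodes. Each $Y_t$ is an integer multiple of $\beta$. All stored numbers therefore have $\tilde O(1)$ bits.

There are at most $S$ simultaneous recursions. Each has depth at most $2H$ and stores $O(\log K)$ numbers per frame. Above the cut, the lexicographic order requires one running maximum for each index prefix $(i_1,\dots,i_j)$ with $j\le d$, so at most $2S$ numbers. The root stores only $v$, the leader, its estimate and a few counters. The total is $\tilde O(S)$ bits. ∎

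## Appendix C. Proof of Theorem 3

**Step 1: the MDPs.** Transitions are uniform, and the first action $a$ gives reward $1-\Delta_a$. At steps $2,\dots,H-1$, action $1$ gives reward $1$ and the other actions give $0$. These intermediate actions do not affect later rewards.

Each first action has its own independent uniform vector $\sigma\in\{\pm1\}^N$. At step $H$, two actions are labelled $y=\pm1$, and the others give reward $0$. In context $\omega$, action $y$ gives one of two kinds of reward, each with probability $1/2$:

- a *hint*, equal to $\mathbf 1\{y=\sigma(\omega)\}$;
- a *test*, equal to $\frac12+\frac14y\xi$, where $\xi$ is a sign with mean $\theta\sigma(\omega)$.

The two labelled actions have mean rewards $3/4+\theta/8$ and $1/4-\theta/8$. So the MDP is separated for every $\theta\in[0,1]$.

Under $P_0$, we take $\theta=0$ below all first actions. Apply Lemma 1 to this random MDP and fix a non-exceptional action $a$. Under $P_\theta$, we take $\theta=24\tilde\Delta_a$ below $a$ only, which makes $a$ the only $\epsilon$-optimal action. We may assume $\theta\le1/(8N)$.

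In Steps 2–4 we condition on the vectors of the other first actions, and $\sigma$ is the vector of $a$. The machine for $a$ can be simulated from a stream of hints $(\omega,\sigma(\omega))$ and tests $(\omega,\xi)$. Let the hints and the tests of each context arrive as independent Poisson processes of rate one. The *arrivals* comprise the times, contexts, types and independent seeds of these items, but not their signs. Put $\mu=2M$.

**Step 2: linearizing one unit of time.** Consider a unit time interval. Let $\mathcal G$ be generated by $\sigma$, the arrivals in the interval and the state at its start. Let $Z^+$ be the state at its end. Let $m$ be the number of tests, and put

$$\Sigma=\sum_{\text{tests }t}\sigma(\omega_t)\xi_t.$$

All expectations below are under $P_0$, with $\sigma$ random. Given $\mathcal G$, the likelihood ratio of $Z^+$ is

$$R=\mathbb E\Big[\prod_t(1+\theta\sigma(\omega_t)\xi_t)\,\Big|\,\mathcal G,Z^+\Big].$$

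Suppose that $m\theta\le1/2$. Then $R\ge1/2$, so $-\log R\le1-R+2(1-R)^2$. The product equals $1+\theta\Sigma$ plus a remainder whose conditional second moment is $(1+\theta^2)^m-1-m\theta^2\le\theta^2/4$.

If instead $m\theta>1/2$, then $m>4N$ and the conditional divergence is at most $m\theta^2$. Since $m$ is Poisson$(N)$, we have $\mathbb E[m\mathbf 1\{m>4N\}]\le C$. Combining the two cases,

$$\mathbb E[-\log R]\le4\theta^2\,\big\|\mathbb E[\Sigma\mid\mathcal G,Z^+]\big\|_2^2+C\theta^2.\tag{10}$$

**Step 3: sorting tests by their distance to a hint.** Assign each test to the largest dyadic subinterval that contains it and contains no hint for its context. For a dyadic interval $I$ of length $\rho=2^{-j}$, define:

- $T_I(\omega)$, the sum of the test signs of $\omega$ in $I$;
- $U_I$, the set of contexts with a test and no hint in $I$;
- $b_I(\omega)$, the indicator of a hint for $\omega$ in the sibling of $I$, with $b_I\equiv1$ if $j=0$;
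- $u_I(\omega)=\sigma(\omega)b_I(\omega)\mathbf 1\{\omega\in U_I\}$.

Then $\Sigma=\sum_j\Sigma_j$, where $\Sigma_j=\sum_{|I|=2^{-j}}\langle u_I,T_I\rangle$. Since $\mathbb P(b_I(\omega)=1)\le\rho$, we have $\|\Sigma_j\|_2^2\le N2^{-j}$. The levels $j>\log_2N$ therefore contribute at most $C$ to the norm in (10).

For each remaining level, condition also on the states $Z_I^-,Z_I^+$ at the endpoints of all its intervals. This can only increase the norm. Let $\mathcal C_I$ consist of the arrivals and hint values in $I$. The conditional expectation of $T_I$ is then

$$v_I=\mathbb E[T_I\mid\mathcal C_I,Z_I^-,Z_I^+].$$

Given $\mathcal G$, the terms $\langle u_I,v_I\rangle$ are martingale differences in time order. Hence

$$\big\|\mathbb E[\Sigma_j\mid\mathcal G,Z^+]\big\|_2^2\le\sum_I\mathbb E[u_I^\top V_Iu_I],\qquad V_I=\mathbb E[v_Iv_I^\top\mid\mathcal C_I,Z_I^-].\tag{11}$$

**Step 4: bounding one interval.** Let $L_0=\lceil10\log(2N)\rceil$. Call $I$ *crowded* if some context has more than $L_0$ tests in it. Crowded intervals contribute at most $\mathbb E[m\mathbf 1\{\text{the unit interval is crowded}\}]$ to (11). This is at most $C$ by Cauchy–Schwarz and the Poisson tail bound.

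If $I$ is not crowded, then given $(\mathcal C_I,Z_I^-)$ the vector $T_I$ is sub-Gaussian with $v=L_0$. So $V_I\preceq L_0\,\mathrm{Id}$, and (2) gives $\operatorname{tr}V_I\le2L_0\mu$.

Fix any positive semidefinite $V$ with these two properties. Given $\mathcal C_I$, the coordinates of $u_I$ are independent and symmetric, and each is nonzero with probability at most $\rho$. Condition on the support of $u_I$, and let $V'$ be the corresponding principal submatrix of $V$. Gaussian linearization and $\cosh x\le e^{x^2/2}$ bound the mean of $\exp(u_I^\top Vu_I/(4L_0))$ by

$$\det\big(\mathrm{Id}-V'/(2L_0)\big)^{-1/2}\le e^{\operatorname{tr}V'/(2L_0)}.$$

Averaging over the support gives at most $e^{\rho\operatorname{tr}V/L_0}\le e^{2\rho\mu}$. The Donsker–Varadhan inequality, applied for each value of $(\mathcal C_I,Z_I^-)$, now yields

$$\mathbb E\big[u_I^\top V_Iu_I\,\mathbf 1\{I\text{ not crowded}\}\big]\le4L_0\big(2\rho\mu+I(u_I;Z_I^-\mid\mathcal C_I)\big).$$

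To bound the mutual information, put $w_\omega=(\sigma(\omega),b_I(\omega))$. These variables are independent. The arrivals in $I$ are independent of $(w,Z_I^-)$, and each context appears among them with probability at most $2\rho$. Given the arrivals, $u_I$ and the hint values are functions of the $w_\omega$ of the contexts that appear. By the chain rule and independence,

$$I(u_I;Z_I^-\mid\mathcal C_I)\le\sum_\omega2\rho\,I(w_\omega;Z_I^-\mid w_1,\dots,w_{\omega-1})\le2\rho\mu.$$

There are $1/\rho$ intervals, so (11) is at most $16L_0\mu+C$. By the triangle inequality over levels, (10) is at most $C\theta^2M\log^3(2N)$.

**Step 5: conclusion.** Run the machine for $q=\lceil n_a/N\rceil+10$ units of time. By Chebyshev's inequality, at least $n_a$ items arrive with probability at least $9/10$. The number of items is independent of their values. So the final state is $\top$ with probability at least $1/5$ under $P_0$, and at most $\delta$ under $P_\theta$.

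The chain rule over time units, followed by averaging over the hidden vectors, gives

$$c\log(1/\delta)\le\mathrm{kl}(1/5,\delta)\le C\theta^2M\log^3(2N)\,(n_a/N+11).$$

Since $M\le N$, the term with $11$ is at most half of the left side once the constant in $\tilde\Delta_a\le c/N$ is small enough. Lemma 1 finishes the proof. ∎

## Appendix D. Proof of Theorem 4

We keep the elimination at the root and replace the estimator of $W(\varnothing)$. Fix an accuracy $\eta\le1$ and a risk $\delta'\le1/10$, and put $p_0=\eta/N$.

**Finding one action.** At a maximum node $x$ of a separated MDP, the best child exceeds each other child in weighted value by at least $p(x)/(2H)$. Suppose that $p(x)\ge p_0$. By Lemma 2 and Chebyshev's inequality, two estimates with budget $(BK)^{CH}/\eta$ correctly compare the best child with a given rival with probability at least $4/5$.

Scan the actions while keeping a current winner. Decide each comparison by a majority over $CH\log(BK)\log(1/\delta')$ repetitions. As in Appendix B, abort if the number of episodes exceeds three times the total budget. This uses $\tilde O(1)$ bits. It finds the optimal action at such a node except with probability $\delta'/(HN)$.

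**Sweeping the contexts.** Partition the contexts into $\lceil N/S\rceil$ groups of size at most $S$, and treat the groups one at a time. Compute actions from the root downwards along the index sequences of the group, once for each distinct prefix. Storing them takes $O(SH\log K)$ bits.

Then run $n'=\lceil C\eta^{-2}\log(1/\delta')\rceil$ episodes that follow the stored actions wherever they are defined. Add to a global counter the number of successes whose context belongs to the group. After the last group, return the counter divided by $n'$.

**Accuracy.** For a context $\omega$, let $\hat x(\omega)$ be the leaf selected by the stored actions, and let $x^\star(\omega)$ be the leaf selected by the optimal policy. At most $HN$ actions are computed. So, with probability at least $1-\delta'$, these two paths can first differ only at a node with $p<p_0$. When they do differ, both leaves have weighted value below $p_0$. Hence

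$$\Big|\sum_\omega W(\hat x(\omega))-W(\varnothing)\Big|\le Np_0=\eta.$$

Given the stored actions, the counter is a sum of independent Bernoulli variables with total mean $n'\sum_\omega W(\hat x(\omega))\le2n'$. By Bernstein's inequality, the sampling error is at most $\eta$ with probability at least $1-\delta'$.

The estimator therefore has the accuracy and confidence of Lemma 3. Its cost is

$$O\Big(\Big[\frac N{S\eta^2}+\frac{(BK)^{CH}}\eta\Big]\log\frac1{\delta'}\Big)$$

episodes. The analysis of the root in Appendix B applies unchanged and gives Theorem 4. ∎
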